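# A short proof of the Lagrange multipliers theorem of Duc, Hoang and Nguyen

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the multipliers theorem of Duc, Hoang and Nguyen under its original hypotheses: finitely many constraints on a normed space, continuity and differentiability along finite-dimensional subspaces, and a rank condition. The proof combines Brouwer's fixed point theorem directly with the definition of the derivative and estimates no remainder. It treats equality and inequality constraints together, and it corrects the published statement for inequalities. We also show that the theorem implies Brouwer's.

*Keywords:* Lagrange multipliers; Brouwer's fixed point theorem; Saddle point

## 1. Introduction

Let $U$ be an open set in a real normed space $E$ and let $C$ be a convex set in $\mathbb R^n$. Given $f:U\to\mathbb R$ and $g:U\to\mathbb R^n$, suppose that $u$ solves the problem

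$$
(PC)\qquad \min f(x)\quad\text{s.t.}\quad g(x)\in C .
$$

Equality constraints correspond to a one-point set $C$, and mixed constraints to a product of half-lines and points. When $Dg(u)$ is onto, one looks for a linear form $\Lambda$ with $Df(u)=\Lambda\circ Dg(u)$.

For equality constraints and $C^1$ data in finite dimensions, Brinkhuis and Protasov in [4] and Haeser and Santos in [7] gave short proofs by penalization. In [8], Halkin needed only continuity near $u$ and differentiability at $u$. He used an implicit function theorem derived from Brouwer's theorem. Blot in [3] combined that theorem with the Farkas lemma to weaken the continuity assumptions. Michel in [9] applied Brouwer's theorem without an implicit function, and Yilmaz in [11] carried this method to normed spaces, using uniform remainder estimates and a supporting hyperplane. The results in [3,8,9,11] include Fritz John rules, which need no rank condition and are not our subject. All of them assume that the equality constraints are continuous in a neighborhood of $u$.

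Extending the case $n=1$ treated in [1], Duc, Hoang and Nguyen in [6, Theorem 2.1] required continuity only along translates of an $n$-dimensional subspace. Their proof first turns the derivative into an expansion with a uniformly small remainder. It then estimates an inner product on a sequence of shrinking spheres, chooses a step size for each sphere, and applies a consequence of Brouwer's theorem. Inequality constraints take two more perturbation arguments in [6, Theorem 2.2].

In the next section we replace these steps by one observation. A continuous map on a finite-dimensional closed ball either has a fixed point or sends some point outside the ball. We select a point of one kind or the other for each of a sequence of maps, and the definition of the derivative shows that, along a subsequence, the selected points are fixed. This yields the multiplier and its sign conditions for every convex $C$. We obtain [6, Theorem 2.1] in full. The statement of [6, Theorem 2.2] is false as printed (see Remark 2.3), and we prove its correct form under the same hypotheses. The last section concerns the saddle point criteria of [2,6].

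The use of Brouwer's theorem in this setting is taken from [8,9], and the idea of rescaling within translates of a subspace is taken from [6]. Our maps are the usual ones of the modified Newton method, and the formulation $g(x)\in C$ is standard (see [10]). Our contribution is the shorter argument, the correction, and the converse in Remark 2.4.

## 2. The Lagrange multipliers rule

Let $X$ be a vector subspace of $E$, $F$ a finite-dimensional subspace of $X$, $u$ a point of $U$, and $J$ a mapping from $U$ into $\mathbb R^p$. Write $F(v)=F+\mathbb Rv$ and $F(u,v)=F+\mathbb Ru+\mathbb Rv$. The following notions are those of [6].

(i) $J$ is *$(X,F)$-continuous at $u$* if each $v\in X$ admits a $\delta>0$ with this property: for all $w\in F(u,v)$ with $\|w-u\|<\delta$, the mapping $y\mapsto J(w+y)$, $y\in F$, is continuous at $0$.

(ii) $J$ is *$(X,F)$-differentiable at $u$* if there is a linear mapping $DJ(u):X\to\mathbb R^p$, not necessarily bounded, such that

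$$
\frac{J(u+t_jh_j)-J(u)}{t_j}\longrightarrow DJ(u)h \tag{1}
$$

whenever $v\in X$, $h_j\to h$ in $F(v)$, and $t_j\to0$ with $t_j\neq0$.

**Remark 2.1.** These conditions do not give continuity near $u$. For $E=X=\mathbb R^2$ and $F=\mathbb R\times\{0\}$, the function $x+y^2\chi_{\mathbb Q}(y)$ satisfies both at the origin and is discontinuous wherever $y\ne0$.

The only result we quote is Brouwer's theorem [5]: *a continuous mapping of a closed ball of a finite-dimensional normed space into itself has a fixed point.*

**Lemma 2.1.** *Let $\dim F=n$, and let $g:U\to\mathbb R^n$ be $(X,F)$-continuous and $(X,F)$-differentiable at $u$. Suppose that $A=Dg(u)$ maps $F$ onto $\mathbb R^n$. Then for every $k\in X$ there are $t_j\to0$ in $(0,1]$ and $h_j\to k$ in $k+F$ such that*

$$
g(u+t_jh_j)=g(u)+t_jAk. \tag{2}
$$

**Proof.** Let $R:\mathbb R^n\to F$ be the inverse of $A|_F$. Put $t_j=1/j$, $B=\{h\in k+F:\ \|h-k\|\le1\}$ and

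$$
T_j(h)=h+R\left(Ak-\frac{g(u+t_jh)-g(u)}{t_j}\right)\qquad\forall h\in B .
$$

The sets $u+t_jB$ lie in $F(u,k)$ and shrink to $u$, and each is contained in a translate of $F$. By $(X,F)$-continuity, $T_j:B\to k+F$ is therefore defined and continuous for large $j$.

Choose $h_j\in B$ with $T_j(h_j)\notin B$ if there is such a point. Otherwise, use Brouwer's theorem to choose $h_j\in B$ with $T_j(h_j)=h_j$. Since $B$ is compact, we may pass to a subsequence along which $h_j\to h\in B$. By (1), and because $k-h\in F$,

$$
T_j(h_j)\longrightarrow h+RA(k-h)=k .
$$

Hence $T_j(h_j)\in B$ for large $j$. By the choice of $h_j$, this forces $h_j=T_j(h_j)$, which is (2) and also shows that $h_j\to k$. $\square$

**Theorem 2.1.** *Let $U$ be an open subset of a normed space $E$, $X$ a vector subspace of $E$, $F$ an $n$-dimensional subspace of $X$, and $C$ a convex subset of $\mathbb R^n$. Let $f:U\to\mathbb R$, $g:U\to\mathbb R^n$ and $M=\{x\in U:\ g(x)\in C\}$. Suppose that*

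(i) *$u\in M$ minimizes $f$ on $M$,*

(ii) *$f$ is $(X,F)$-differentiable at $u$,*

(iii) *$g$ is both $(X,F)$-continuous and $(X,F)$-differentiable at $u$,*

(iv) *$Dg(u)(F)=\mathbb R^n$.*

*Then exactly one linear form $\Lambda$ on $\mathbb R^n$ satisfies $Df(u)=\Lambda\circ Dg(u)$ on $X$. Moreover,*

$$
\Lambda\big(c-g(u)\big)\ge0\qquad\forall c\in C. \tag{3}
$$

**Proof.** Keep $A$ and $R$ as above. Let $k\in X$ satisfy $g(u)+Ak\in C$. By (2) and the convexity of $C$, the points $u+t_jh_j$ given by Lemma 2.1 belong to $M$. Thus

$$
Df(u)k=\lim_{j\to\infty}\frac{f(u+t_jh_j)-f(u)}{t_j}\ge0 .
$$

Put $\Lambda=Df(u)\circ R$. For $v\in X$, the choices $k=\pm(v-RAv)\in\ker A$ give $Df(u)v=\Lambda(Av)$. For $c\in C$, the choice $k=R(c-g(u))$ gives (3). Finally, $\Lambda$ is unique because $A$ is onto. $\square$

**Remark 2.2.** Taking $C=\{r\}$, and replacing $f$ by $-f$ in the case of a maximum, we get exactly [6, Theorem 2.1]. The discrete implicit mapping theorem [6, Lemma 2.1] is recovered as the case $Ak=0$ of Lemma 2.1. Since (2) holds for every direction $k$, inequality constraints need no further construction.

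**Theorem 2.2.** *Let $U$, $E$ and $X$ be as above, and let $F$ be an $(n+m)$-dimensional subspace of $X$. Let $f:U\to\mathbb R$ and $g:U\to\mathbb R^{n+m}$, and let $u$ minimize $f$ on*

$$
M=\{x\in U:\ g_i(x)\le0\ \text{ for } i\le n,\quad g_i(x)=0\ \text{ for } i>n\}.
$$

*Suppose that conditions* (ii) *and* (iii) *of Theorem 2.1 hold and that $Dg(u)(F)=\mathbb R^{n+m}$. Then exactly one $a\in\mathbb R^{n+m}$ satisfies $Df(u)=\sum_{i=1}^{n+m}a_iDg_i(u)$ on $X$. Moreover,*

$$
a_i\le0\quad\text{and}\quad a_i\,g_i(u)=0\qquad\forall i=1,\dots,n. \tag{4}
$$

**Proof.** Apply Theorem 2.1 with $C=(-\infty,0]^n\times\{0\}^m$, and put $a_i=\Lambda(e_i)$, where $(e_i)$ is the standard basis. For $i\le n$, the points $g(u)-e_i$ and $g(u)\pm g_i(u)e_i$ lie in $C$. Substituting them in (3) gives (4). $\square$

**Remark 2.3.** In place of (4), [6, Theorem 2.2] asserts that $a_1,\dots,a_n<0$ and $g(u)=0$. Both assertions can fail. Take $n=m=1$, $E=X=F=U=\mathbb R^2$, $u=0$ and

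$$
f(x)=x_1^2+x_2^2,\qquad g(x)=(x_1-1,\,x_2).
$$

All the hypotheses hold, but $a=(0,0)$ and $g(u)=(-1,0)$. The error is the passage from $a_1\le0$ to $a_1<0$ in Step 2 of the proof in [6]. By (4), the printed conclusion holds precisely when none of $a_1,\dots,a_n$ vanishes.

No condition on $(a,g(u))$ stronger than (4) holds in general. Indeed, let $b\in(-\infty,0]^n\times\{0\}^m$ and $a\in\mathbb R^{n+m}$ satisfy $a_i\le0$ and $a_ib_i=0$ for $i\le n$. Put $g(x)=x+b$ and $f=\sum_i a_ig_i$ on $\mathbb R^{n+m}$. Then $f\ge0=f(0)$ on $M$, so $u=0$ is a minimizer with multiplier $a$ and $g(u)=b$.

**Remark 2.4.** The proofs in [4,7] use no fixed point theorem, and one may ask for such a proof here. However, [6, Theorem 2.1] quickly implies Brouwer's theorem in dimension $n$.

Let $\varphi$ be a continuous mapping of the closed unit ball of $\mathbb R^n$ into itself, extended by $\varphi(x)=\varphi(x/\|x\|)$ for $\|x\|>1$. On $E=X=U=\mathbb R^n\times\mathbb R$ define

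$$
f(x,t)=t,\qquad g(x,t)=x-t^2\varphi(x/t^2)\quad(t\ne0),\qquad g(x,0)=x .
$$

Since $\|g(x,t)-x\|\le t^2$, the mapping $g$ is continuous everywhere and Fréchet differentiable at $0$, with $Dg(0)(x,t)=x$. So (ii)–(iv) of Theorem 2.1 hold with $u=0$ and $F=\mathbb R^n\times\{0\}$. No multiplier exists, because $Df(0)$ does not vanish on $\ker Dg(0)$. Hence $0$ does not minimize $f$ on $g^{-1}(0)$, that is, $g(x,t)=0$ for some $(x,t)$ with $t<0$. Then $x/t^2$ is a fixed point of $\varphi$ in the unit ball. Every proof of the multipliers theorem thus gives a proof of Brouwer's theorem.

## 3. An application to programming problems

We check that the saddle point criterion [6, Theorem 3.1] survives the correction in Remark 2.3. Let $f,g_1,\dots,g_n$ be real functions on an open subset $S$ of $X=\mathbb R^d$, and consider

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0\quad\forall i=1,\dots,n .
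$$

Split $\{1,\dots,n\}$ into disjoint sets $I$ and $K$, and put

$$
S_K=\{x\in S:\ g_i(x)\le0\ \ \forall i\in K\},\qquad L(x,\lambda)=f(x)+\sum_{i\in I}\lambda_ig_i(x).
$$

**Definition 3.1.** Let $\eta:S\times S\to\mathbb R^d$, and let $q:S\to\mathbb R$ be Gâteaux differentiable at $u$. With respect to $\eta$, the function $q$ is

(i) *pseudo-invex at $u$* if $Dq(u)\eta(x,u)\ge0$ implies $q(x)\ge q(u)$ for all $x\in S$;

(ii) *quasi-invex at $u$* if $q(x)\le q(u)$ implies $Dq(u)\eta(x,u)\le0$ for all $x\in S$.

**Theorem 3.1.** *Let $u$ solve $(P)$, and let conditions* (ii)–(iv) *of Theorem 2.1 hold for some $n$-dimensional subspace $F$ of $X$. Suppose that, for each $\lambda\in\mathbb R^n_+$, the function $L(\cdot,\lambda)$ is pseudo-invex and $\sum_{i\in K}\lambda_ig_i$ is quasi-invex at $u$ with respect to the same $\eta$. Then there is $\bar\lambda\in\mathbb R^n_+$ such that*

$$
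L(u,\lambda)\le L(u,\bar\lambda)\le L(x,\bar\lambda)\qquad\forall (x,\lambda)\in S_K\times\mathbb R^n_+ .
$$

**Proof.** Theorem 2.2 with $m=0$ gives $\bar\lambda=-a$ such that

$$
Df(u)+\sum_{i=1}^n\bar\lambda_iDg_i(u)=0,\qquad \bar\lambda_i\ge0,\qquad \bar\lambda_ig_i(u)=0\quad\forall i. \tag{5}
$$

The rest is the argument of [2,6]. First, $L(u,\lambda)\le f(u)=L(u,\bar\lambda)$. Next, put $q=\sum_{i\in K}\bar\lambda_ig_i$ and let $x\in S_K$. Then $q(x)\le0=q(u)$, so $Dq(u)\eta(x,u)\le0$. By (5), the derivative of $L(\cdot,\bar\lambda)$ at $u$ is $-Dq(u)$. Pseudo-invexity now gives $L(x,\bar\lambda)\ge L(u,\bar\lambda)$. $\square$

**Remark 3.1.** The proofs of [6, Theorems 3.3, 3.4 and 3.5(i)] on fractional problems use the multipliers rule only through conditions of the form (5), so the correction does not affect them. In contrast, [6, Theorem 3.2(i)] asserts that all multipliers are positive and all constraints are active. This fails for $f(x)=x^2$ and $g_1(x)=x-1$ on $\mathbb R$, and its conclusion should be replaced by (5).
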